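# On Coordinate Thresholding in Sparse CCA: A Short Proof of the Operator Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laha and Mukherjee showed that coordinate thresholding recovers the support in sparse canonical correlation analysis (CCA) at sparsity of order $\sqrt n$, when the dimension is proportional to the sample size $n$. Their result rests on an operator norm bound for a soft-thresholded cross-covariance matrix. We give a short, self-contained proof of this bound under weaker assumptions. A single Gaussian rotation replaces the fluctuation of the thresholded matrix by independent Gaussian entries placed at the surviving positions. It then suffices to count the survivors in each row and column. We also give a short proof of the accompanying low-degree lower bound.

## I. Introduction

CCA looks for the most strongly correlated linear combinations of two random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. In its sparse version, these combinations involve only $s_x$ coordinates of $X$ and $s_y$ coordinates of $Y$. Support recovery asks for these coordinates, given $n$ independent observations.

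Laha and Mukherjee [1] studied the statistical and computational limits of this problem. Their most demanding result, [1, Theorem 4], reaches the range $\sqrt{n/\log(p+q)}\lesssim s_x+s_y\lesssim\sqrt n$. Here the classical threshold of Bickel and Levina [2] is too high, because it can erase the signal. A lower threshold leaves many dependent noise entries, whose operator norm must be controlled without losing a logarithm.

The proof in [1] extends the method that Deshpande and Montanari [3] developed for sparse principal component analysis (PCA). It introduces latent variables, cuts the matrix into blocks, and discretizes two spheres. It then splits each net vector into large and small coordinates and applies a local concentration inequality on suitably chosen good sets.

We know of no simpler published proof. Novikov [4] avoids the thresholded matrix in sparse PCA by changing the algorithm, so his analysis does not bound its norm. General bounds based on matrix Poincaré inequalities [5] or on decoupling (e.g., [6]) carry a logarithmic factor in the dimension, which is the loss that must be avoided here.

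### A. Summary of Main Results

*1) Coordinate thresholding.* Theorem 1 contains [1, Theorem 4], which we regard as the main theorem of that paper. Our proof uses no latent variables, block decomposition, nets, or good sets. Its only input from random matrix theory is the norm of a matrix with i.i.d. Gaussian entries. Corollary 1 deduces exact support recovery.

*2) Computational limits.* Theorem 2 contains [1, Theorem 3], the evidence for hardness beyond sparsity $\sqrt n$.

We do not revisit Theorems 1 and 2 of [1], which already have direct proofs by a bias decomposition and by Fano's inequality. No lemma of [1] or [3] is used.

### B. Notation

Throughout, $N=p+q$, and $C$ is an absolute constant that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\langle\cdot,\cdot\rangle$ the trace inner product, and $\circ$ the entrywise product. We write $\deg(H)$ for the largest number of nonzero entries in a row or column of $H$, and $D(H)$ for the set of its nonzero rows. For a random matrix or scalar $H$, put
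$$\|H\|_{(m)}=(\mathbb E\|H\|^m)^{1/m}.$$
A *standard Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. Soft thresholding, $\eta(z;t)=\operatorname{sign}(z)(|z|-t)_+$, acts entrywise on matrices.

## II. Mathematical Formalism

Let $(X,Y)$ be centered and jointly Gaussian, with covariance blocks $\Sigma_x,\Sigma_y,\Sigma_{xy}$. Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_r)$ hold the nonzero canonical correlations in decreasing order. The canonical directions form matrices $U,V$ satisfying $U^T\Sigma_xU=V^T\Sigma_yV=I_r$ and
$$\Theta:=\Sigma_x^{-1}\Sigma_{xy}\Sigma_y^{-1}=U\Lambda V^T.$$

**Definition 1** (the Gaussian model of [1]). For $\mathcal B>1$, the class $\mathcal P_G(r,s_x,s_y,\mathcal B)$ consists of the above distributions for which:

- **A1.** $U$ and $V$ have $s_x$ and $s_y$ nonzero rows, respectively.
- **A2.** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $(1/\mathcal B,\mathcal B)$.
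- **A3.** $\Lambda_r$ and all gaps $\Lambda_{i-1}-\Lambda_i$ are at least $1/\mathcal B$.

Assumption A1 gives $\deg(\Theta)\le s_x+s_y$. Assumption A3 gives $r\le\mathcal B$, since $\Lambda_1\le1$.

As in [1, Theorem 4], the matrices $\Sigma_x$ and $\Sigma_y$ are known. From i.i.d. observations $(X_k,Y_k)_{k\le n}$ we form
$$\widehat\Sigma_{xy}=\frac1n\sum_{k=1}^nX_kY_k^T,\qquad \widetilde\Sigma_{xy}=\Sigma_x^{-1}\widehat\Sigma_{xy}\Sigma_y^{-1}.$$

## III. Main Results

### A. Analysis of Coordinate Thresholding

**Theorem 1.** *Let $(X,Y)$ be centered and jointly Gaussian, with $\Sigma_x,\Sigma_y\succeq\mathcal B^{-1}I$ and $\deg(\Theta)\le s$. Suppose $1\le s<\sqrt n$ and $\log N=o(n)$. Let $C_1\ge24\mathcal B^2$ and $K\ge16\mathcal B^2$, and set*
$$\mathtt{Thr}=\begin{cases}\sqrt{C_1\log N}&\text{if } s^2<2^{1/4}N^{3/4}\quad\text{(case i)},\\[2pt] \sqrt{K\log(N/s^2)}&\text{if } 2^{1/4}N^{3/4}\le s^2\le N/e\quad\text{(case ii)},\\[2pt] 0&\text{otherwise}\quad\text{(case iii)}.\end{cases}$$
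*Then for all large $n$, with probability at least $1-1/N$,*
$$\big\|\eta(\widetilde\Sigma_{xy};\mathtt{Thr}/\sqrt n)-\Theta\big\|\le(2\,\mathtt{Thr}+C\mathcal B)\frac{s}{\sqrt n}.\tag{1}$$

The proof is in Appendix B, and its three lemmas are proved in Appendix E.

**Remark 1** (Theorem 4 of [1] follows). That theorem concerns $\mathcal P_G(r,s_x,s_y,\mathcal B)$ with $s=s_x+s_y<\sqrt n$. It uses the same threshold, with $K\ge1288\mathcal B^4$ and $C_1\ge C\mathcal B^4$. Assuming also $\log n=o(\sqrt p\vee\sqrt q)$, it bounds the left side of (1), with probability $1-o(1)$, by
$$C\mathcal B^2\frac s{\sqrt n}\Big(\max\big\{c_{\mathcal B}\log(N/s^2),\,1\big\}\Big)^{1/2},\tag{2}$$
where $c_{\mathcal B}=C_1,K,1$ in cases (i), (ii), (iii), respectively.

The extra assumption forces $N\to\infty$, so $1-1/N=1-o(1)$. In cases (ii) and (iii), (1) gives (2) at once. In case (i), $N/s^2>(N/2)^{1/4}\ge N^{1/8}$ for $N\ge4$. Hence $\mathtt{Thr}^2\le8C_1\log(N/s^2)$, and (2) follows again.

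We have corrected two misprints in the statement in [1], in both cases following its proof. It prints $p\vee q=o(\log n)$ for $\log(p\vee q)=o(n)$, and it interchanges $C_1$ and $K$ in the definition of $c_{\mathcal B}$.

#### Main idea behind the proof of Theorem 1

We center the thresholded matrix at its own expectation. Wherever $\Theta_{ij}=0$, the corresponding entry of $\widetilde\Sigma_{xy}$ is symmetric, so thresholding leaves its mean at zero. The bias is therefore sparse and easy to bound.

For the fluctuation, observe that the derivative of $\eta$ is the indicator of survival. Differentiating along a rotation of the data produces a matrix $M\circ T$. Here $M$ is the zero–one matrix of survivors, and $T$ is linear in an *independent copy* of the data. Given the data, $M$ is fixed and $T$ is Gaussian, so Jensen's inequality replaces $T$ by a multiple of a standard Gaussian matrix $W$. Finally, $\|M\circ W\|$ is at most of order $\sqrt{\deg(M)+\log N}$, however the survivors are arranged.

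**Remark 2** (Comparison with previous work). The rotation is due to Maurey and Pisier [7]. The same interpolation underlies the scalar concentration inequality that [3] and [1] apply to each point of a net. It has also been used for unthresholded sample covariances [8, Theorem 4.1]. Our simplification is to apply it to the whole thresholded matrix and then remove the correlations.

The bound on $\|M\circ W\|$ is the zero–one case of the comparison argument of Bandeira and van Handel [9], and we prove it in full. Counting survivors through joint exceedance probabilities also appears in [1]. Case (i) is the argument of [2].

### B. Support Recovery

The algorithm of [1] uses two independent samples, which we take to be of size $n$ each. From the first it computes the matrix $\widehat O$ of the $r$ leading left singular vectors of
$$\widehat P=\Sigma_x^{1/2}\,\eta(\widetilde\Sigma_{xy};\mathtt{Thr}/\sqrt n)\,\Sigma_y^{1/2},$$
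and sets $\widehat U=\Sigma_x^{-1/2}\widehat O$. From the second it forms $\widehat V^{\rm clean}=\Sigma_y^{-1}\widehat\Sigma^{(2)}_{yx}\widehat U$. It returns the indices $j$ with $\max_k|\widehat V^{\rm clean}_{jk}|>\mathtt{cut}$. Put
$$\mathtt{Sig}_y=\min_{j\in D(V)}\max_k|V_{jk}|,\qquad \epsilon_n=\sqrt{24\mathcal B\log(N)/n}.$$

**Corollary 1.** *Consider $\mathcal P_G(r,s_x,s_y,\mathcal B)$ under the conditions of Theorem 1, with $s=s_x+s_y$. Suppose the right side of (1) is at most $1/(4\mathcal B^2)$, and*
$$\epsilon_n\le\mathtt{cut}<\frac{\mathtt{Sig}_y}{2\mathcal B\sqrt r}-\epsilon_n.$$
*Then for all large $n$, the algorithm returns $D(V)$ with probability at least $1-2/N$.*

If $K$ and $C_1$ depend only on $\mathcal B$, the first condition holds once $n\ge C_{\mathcal B}s^2\max\{\log(N/s^2),1\}$, for a constant $C_{\mathcal B}$ depending only on $\mathcal B$. Since $r\le\mathcal B$, a valid cutoff exists once $\mathtt{Sig}_y\ge C_{\mathcal B}\sqrt{\log(N)/n}$. The proof is in Appendix C.

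### C. Computational Limits and Low Degree Polynomials

Let $\alpha\in\mathbb R^p$ have i.i.d. entries, equal to $\pm s_x^{-1/2}$ with probability $s_x/(2p)$ each and to zero otherwise. Independently, define $\beta\in\mathbb R^q$ in the same way from $s_y$ and $q$. Let $\mathbb Q=\mathcal N(0,I_N)$. If $\|\alpha\|_2\|\beta\|_2<\mathcal B$, let $\mathbb P_{\alpha,\beta}$ be the centered Gaussian law with $\Sigma_x=I_p$, $\Sigma_y=I_q$ and $\Sigma_{xy}=\alpha\beta^T/\mathcal B$. Otherwise let $\mathbb P_{\alpha,\beta}=\mathbb Q$. Set
$$\mathbb L_n=\mathbb E_{\alpha,\beta}\big[d\mathbb P^n_{\alpha,\beta}/d\mathbb Q^n\big],$$
and let $\mathbb L_n^{\le D_n}$ be its projection in $L_2(\mathbb Q^n)$ onto the polynomials of degree at most $D_n$. Boundedness of this projection is the usual low-degree evidence for computational hardness [10].

**Theorem 2.** *If $D_n\le n$, $\;s_x,s_y\ge\sqrt{enD_n}/\mathcal B$, and $p,q\ge3en/\mathcal B^2$, then*
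$$\|\mathbb L_n^{\le D_n}\|^2_{L_2(\mathbb Q^n)}\le21.$$

This is [1, Theorem 3] with an explicit constant and without the hypothesis $D_n\le\min(\sqrt p,\sqrt q)$. The proof is in Appendix D.

#### Main idea behind the proof of Theorem 2

As in [1] and [11], we express the norm through the overlaps of two independent draws from the prior. Only one pair of projections of $(X,Y)$ is correlated, so Mehler's formula gives this expression directly. A moment generating function then bounds the overlaps, in the spirit of [10]. This replaces the combinatorial estimates that [1] takes from [11].

## IV. Discussion

The proof of Theorem 1 uses only the row and column sparsity of $\Theta$ and a lower bound on the marginal covariances. The rank and the canonical correlations matter only when one passes to singular vectors. Gaussianity is essential to the rotation, and we do not address sub-Gaussian data or unknown $\Sigma_x,\Sigma_y$.

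## Appendix A. Proof Preliminaries

**Fact 1.** *A standard Gaussian $a\times b$ matrix $W$ satisfies $\|W\|_{(m)}\le C\sqrt{a+b+m}$ for all $m\ge1$.*

This follows by integrating the classical bound $\mathbb P(\|W\|\ge\sqrt a+\sqrt b+z)\le e^{-z^2/2}$, $z\ge0$ [12, Theorem II.13].

**Fact 2** (Bernstein's inequality). *Let $(g_k,h_k)_{k\le n}$ be i.i.d. copies of a centered Gaussian pair $(g,h)$ with both variances at most one. For $0\le z\le\sqrt n$,*
$$\mathbb P\Big(\frac1n\sum_{k=1}^ng_kh_k-\mathbb E[gh]>\frac z{\sqrt n}\Big)\le e^{-z^2/8}.$$

*Proof.* Since $gh=(\frac{g+h}2)^2-(\frac{g-h}2)^2$, we can write $gh-\mathbb E[gh]=a(\xi_1^2-1)-b(\xi_2^2-1)$. Here $\xi_1,\xi_2$ are standard normal, $a,b\ge0$, and $a+b\le1$. For $|\lambda|\le1/4$,
$$\mathbb Ee^{\lambda(\xi_i^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}.$$
By convexity of the exponential, $\mathbb Ee^{\lambda(gh-\mathbb E[gh])}\le e^{2\lambda^2}$ as well. Apply Chernoff's bound to the sum with $\lambda=z/(4\sqrt n)$. ∎

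**Fact 3.** *Every matrix satisfies $\|H\|\le\deg(H)\max_{i,j}|H_{ij}|$.*

Indeed, $\|H\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum.

## Appendix B. Proof of Theorem 1

Put $x=\mathcal B^{-1/2}\Sigma_x^{-1}X$ and $y=\mathcal B^{-1/2}\Sigma_y^{-1}Y$, so that
$$\operatorname{Cov}(x)\preceq I_p,\qquad \operatorname{Cov}(y)\preceq I_q.\tag{3}$$
Let $\mathbf x\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^{n\times q}$ be the corresponding data matrices. Define
$$S=\frac{\mathbf x^T\mathbf y}n=\frac{\widetilde\Sigma_{xy}}{\mathcal B},\qquad A=\mathbb ES=\frac\Theta{\mathcal B},\qquad\tau=\frac{\mathtt{Thr}}{\mathcal B},\qquad t=\frac\tau{\sqrt n},$$
and write $\eta=\eta(\cdot\,;t)$. Dividing (1) by $\mathcal B$, we must show that
$$\|\eta(S)-A\|\le2st+Cs/\sqrt n.\tag{4}$$

Let $m=2\lceil\log N\rceil$, so that $N^{1/m}\le e$ and $m\le CN$. Let $W$ be a standard Gaussian $p\times q$ matrix independent of the data, and set
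$$M_{ij}=1\{|S_{ij}|>t\},\qquad\kappa=(\|\mathbf x\|+\|\mathbf y\|)/n.$$

**Lemma 1.** $\;\|\eta(S)-\mathbb E\eta(S)\|_{(m)}\le\frac\pi2\|\kappa\,M\circ W\|_{(m)}$.

**Lemma 2.** *Every fixed $H\in\{0,1\}^{p\times q}$ satisfies $\|H\circ W\|_{(m)}\le C\sqrt{\deg(H)+m}$.*

**Lemma 3.** *If $0\le\gamma\le\tau$ and $m\gamma^2\le n$, then $\|\deg(M)\|_{(m)}\le s+e\,(m+2Ne^{-\gamma^2/8})$.*

By (3), each of $\mathbf x,\mathbf y$ is a standard Gaussian matrix times a contraction. Fact 1 therefore gives $\|\kappa\|_{(2m)}\le C\sqrt{n+N}/n$. Now apply Lemma 1, then Lemma 2 conditionally on the data, then Cauchy–Schwarz and Lemma 3. For every $\gamma$ allowed in Lemma 3,
$$\begin{aligned}\|\eta(S)-\mathbb E\eta(S)\|_{(m)}&\le C\,\|\kappa\|_{(2m)}\,\|\deg(M)+m\|_{(m)}^{1/2}\\&\le C\,\frac{\sqrt{n+N}}n\,\big(s+m+Ne^{-\gamma^2/8}\big)^{1/2}.\end{aligned}\tag{5}$$

Next we bound the bias. If $A_{ij}=0$, the Gaussian variables $x_i$ and $y_j$ are independent. Then $S_{ij}$ is symmetric, and $\mathbb E\eta(S_{ij})=0$ because $\eta$ is odd. For every entry, $|\eta(z)-z|\le t$ gives $|\mathbb E\eta(S_{ij})-A_{ij}|\le t$. By Fact 3,
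$$\|\mathbb E\eta(S)-A\|\le st.\tag{6}$$

By Markov's inequality, $\|\eta(S)-\mathbb E\eta(S)\|$ exceeds $e$ times the right side of (5) with probability at most $e^{-m}\le1/N$. Together with (6), this proves (4) whenever the right side of (5) is at most $Cs/\sqrt n$. We check this in cases (ii) and (iii), and treat case (i) directly.

*1) Case (ii).* Here $N\le s^3\le n^{3/2}$. Thus $R=N/s^2$ lies in $[e,s]$, and $m\le Cs$. Take $\gamma^2=16\log R$. Then $\gamma\le\tau$ because $K\ge16\mathcal B^2$, and $m\gamma^2\le C\log^2n\le n$ for large $n$. Moreover,
$$n+N\le2Rn,\qquad Ne^{-\gamma^2/8}=s^2/R\ge s.$$
The right side of (5) is thus at most $C\sqrt{R/n}\,\sqrt{s^2/R}=Cs/\sqrt n$.

*2) Case (iii).* Here $N<es^2<en$. With $\gamma=0$, the right side of (5) is at most $Cs/\sqrt n$.

*3) Case (i).* For large $n$, the number $z=\sqrt{24\log N}$ is at most $\min(\tau,\sqrt n)$. By Fact 2, all entries satisfy $|S_{ij}-A_{ij}|\le t$, except with probability at most $2pqN^{-3}\le1/N$. On this event $\eta(S)-A$ vanishes wherever $A$ does, and its entries are at most $2t$ in absolute value. Fact 3 gives (4). ∎

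## Appendix C. Proof of Corollary 1

The nonzero singular values of $P=\Sigma_x^{1/2}\Theta\Sigma_y^{1/2}$ are the $\Lambda_i$. On the event (1), we have $\|\widehat P-P\|\le1/(4\mathcal B)$. The $r$-th singular value $\sigma_r$ is 1-Lipschitz in operator norm, so
$$\sigma_r(P^T\widehat O)\ge\sigma_r(\widehat P)-\frac1{4\mathcal B}\ge\Lambda_r-\frac1{2\mathcal B}\ge\frac1{2\mathcal B}.$$
Now $P^T\widehat O=\Sigma_y^{1/2}VG$ with $G=\Lambda U^T\Sigma_x\widehat U\in\mathbb R^{r\times r}$. Since $\Sigma_y^{1/2}V$ has orthonormal columns, $\sigma_r(G)\ge1/(2\mathcal B)$. Hence each row of $VG$ indexed by $D(V)$ has an entry of absolute value at least $\mathtt{Sig}_y/(2\mathcal B\sqrt r)$. All other rows of $VG$ vanish.

Condition on the first sample. Then $\widehat V^{\rm clean}$ has mean $VG$. Its $(j,k)$ entry averages products of copies of $(\Sigma_y^{-1}Y)_j$ and $(\widehat U^TX)_k$, whose variances are at most $\mathcal B$ and $1$. By Fact 2, every entry is within $\epsilon_n$ of its mean, except with probability at most $2qrN^{-3}\le1/N$. The stated cutoff therefore selects exactly $D(V)$. ∎

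## Appendix D. Proof of Theorem 2

Let $h_k$ be the orthonormal Hermite polynomials. Mehler's formula states that a standard Gaussian pair $(g,g')$ with correlation $\rho\in(-1,1)$ has density $\sum_k\rho^kh_k(z)h_k(z')$ relative to an independent pair, with convergence in $L_2$. In particular, $\mathbb E[h_k(g)h_l(g')]=\rho^k1\{k=l\}$, and this identity also holds for $\rho=\pm1$.

Write the cross-covariance of $\mathbb P_{\alpha,\beta}$ as $\rho ab^T$, with unit vectors $a,b$ and $0\le\rho<1$. This law differs from $\mathbb Q$ only in the correlation of $a^TX$ and $b^TY$. Hence
$$\frac{d\mathbb P_{\alpha,\beta}^n}{d\mathbb Q^n}=\sum_{k_1,\dots,k_n\ge0}\ \prod_{i=1}^n\rho^{k_i}h_{k_i}(a^TX_i)\,h_{k_i}(b^TY_i).$$
There are $\binom{n+d-1}d$ terms with $\sum_ik_i=d$. Each is a multiple of a product Hermite polynomial of degree $2d$ in rotated coordinates, so it is orthogonal to all polynomials of lower degree. The projection thus keeps exactly the terms with $d\le D_n/2$.

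Let primes denote an independent draw from the prior, and put $\xi=\alpha^T\alpha'$ and $\zeta=\beta^T\beta'$. Since $\rho ab^T$ is either $\alpha\beta^T/\mathcal B$ or zero,
$$\begin{aligned}\|\mathbb L_n^{\le D_n}\|_{L_2(\mathbb Q^n)}^2&=\sum_{d\le D_n/2}\binom{n+d-1}d\,\mathbb E\big[(\rho\rho'\,a^Ta'\,b^Tb')^d\big]\\&\le\sum_{d\le D_n/2}\binom{n+d-1}d\,\mathcal B^{-2d}\,\mathbb E|\xi|^d\,\mathbb E|\zeta|^d.\end{aligned}\tag{7}$$

Fix $1\le d\le D_n/2$ and let $\lambda=\sqrt{end}/\mathcal B$. The hypotheses give $\lambda\le s_x$ and $\lambda^2/p\le d/3$. Because $\cosh z-1\le\frac35z^2$ for $|z|\le1$,
$$\mathbb Ee^{\pm\lambda\xi}=\Big(1+\frac{s_x^2}{p^2}\big(\cosh(\lambda/s_x)-1\big)\Big)^p\le e^{3\lambda^2/(5p)}\le e^{d/5}.$$
Thus $\mathbb E|\xi|^d\le2\,d!\,\lambda^{-d}e^{d/5}$, and the same holds for $\zeta$. Using $n+d\le3n/2$ and $d!\le d^d$, the $d$-th term of the last sum in (7) is at most
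$$\frac{(3n/2)^d}{d!}\cdot\frac{4(d!)^2e^{2d/5}}{(end)^d}\le4\Big(\frac32e^{-3/5}\Big)^d\le4\Big(\frac56\Big)^d.$$
The term $d=0$ equals one, so the sum is at most $21$. ∎

## Appendix E. Proof of Auxiliary Lemmas

### A. Proof of Lemma 1

Let $Z=(\mathbf x,\mathbf y)$, regard $S$ as a function of $Z$, and let $Z'=(\mathbf x',\mathbf y')$ be an independent copy. Set $Z_\theta=Z\sin\theta+Z'\cos\theta$. For each $\theta$, the pair $(Z_\theta,\frac d{d\theta}Z_\theta)$ has the law of $(Z,Z')$.

Each entry of $S(Z_\theta)$ is a trigonometric polynomial in $\theta$. It is therefore either constant or equal to $\pm t$ at only finitely many points of $[0,\pi/2]$. So the chain rule gives
$$\eta(S(Z))-\eta(S(Z'))=\int_0^{\pi/2}1\{|S(Z_\theta)|>t\}\circ\frac d{d\theta}S(Z_\theta)\,d\theta.$$
For each $\theta$, the integrand has the law of $M\circ T$, where $T=(\mathbf x'^T\mathbf y+\mathbf x^T\mathbf y')/n$. The inequalities of Jensen and Minkowski yield
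$$\|\eta(S)-\mathbb E\eta(S)\|_{(m)}\le\|\eta(S(Z))-\eta(S(Z'))\|_{(m)}\le\frac\pi2\|M\circ T\|_{(m)}.\tag{8}$$

Now condition on $Z$. Then $M$ and $\kappa$ are fixed, and $T$ is centered Gaussian. For any $H\in\mathbb R^{p\times q}$,
$$n\langle T,H\rangle=\langle\mathbf x',\mathbf yH^T\rangle+\langle\mathbf y',\mathbf xH\rangle.$$
By (3) and the triangle inequality in $L_2$, the standard deviation of $\langle T,H\rangle$ is at most
$$(\|\mathbf yH^T\|_F+\|\mathbf xH\|_F)/n\le\kappa\|H\|_F.$$
So the covariance of $T$, as a vector in $\mathbb R^{pq}$, is at most $\kappa^2I$. Consequently $\kappa W$ has the law of $T+T_1$, for a centered Gaussian matrix $T_1$ independent of $T$. Jensen's inequality in $T_1$ gives
$$\mathbb E\big[\|M\circ T\|^m\mid Z\big]\le\mathbb E\big[\|\kappa\,M\circ W\|^m\mid Z\big].$$
Average over $Z$ and substitute into (8). ∎

### B. Proof of Lemma 2

We may assume $d=\deg(H)\ge1$. Write $m=2k$ and $\Gamma=H\circ W$. With $i_{k+1}=i_1$,
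$$\mathbb E\|\Gamma\|^m\le\mathbb E\operatorname{tr}\big[(\Gamma\Gamma^T)^k\big]=\sum_{i_1,j_1,\dots,i_k,j_k}\mathbb E\prod_{l=1}^k\Gamma_{i_lj_l}\Gamma_{i_{l+1}j_l}.$$
Wick's formula expresses the expectation of a product of centered jointly Gaussian variables as the sum, over all pairings of the factors, of the product of the paired covariances. Here a pairing contributes one if paired factors occupy the same position and all positions are ones of $H$. Otherwise it contributes zero.

Fix a pairing. It forces certain equalities among the row indices and among the column indices, leaving $v$ free indices. Choose these in the order $i_1,j_1,i_2,j_2,\dots$. There are $p$ choices for $i_1$. Each later free index has at most $d$ choices, because together with the preceding index it must locate a one of $H$. So the pairing contributes at most $pd^{v-1}$ in total.

In the same expansion for a standard Gaussian $d\times d$ matrix $W_d$, this pairing contributes exactly $d^v$. Summing over pairings,
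$$\mathbb E\|\Gamma\|^m\le\frac pd\,\mathbb E\operatorname{tr}\big[(W_dW_d^T)^k\big]\le p\,\mathbb E\|W_d\|^m.$$
Take $m$-th roots, and use $p^{1/m}\le e$ and Fact 1. ∎

### C. Proof of Lemma 3

Put $E_{ij}=1\{|S_{ij}-A_{ij}|>\gamma/\sqrt n\}$. Since $\gamma\le\tau$, we have $M_{ij}\le1\{A_{ij}\ne0\}+E_{ij}$. Hence $\deg(M)\le s+\deg(E)$.

Fix a row $i$ and a set $J$ of $\ell$ columns, where $1\le\ell\le m$. If $E_{ij}=1$ for all $j\in J$, then one of the $2^\ell$ choices of signs satisfies
$$\ell^{-1/2}\sum_{j\in J}\pm(S_{ij}-A_{ij})>\gamma\sqrt{\ell/n}.$$
By (3), Fact 2 applies with $g=x_i$, $h=\ell^{-1/2}\sum_{j\in J}\pm y_j$, and $z=\gamma\sqrt\ell\le\sqrt n$. Therefore $\mathbb E\prod_{j\in J}E_{ij}\le\delta^\ell$, where $\delta=2e^{-\gamma^2/8}$. Expanding the power,
$$\mathbb E\Big(\sum_jE_{ij}\Big)^m\le\sum_{j_1,\dots,j_m}\delta^{|\{j_1,\dots,j_m\}|}\le(m+N\delta)^m.$$
The last step holds because each successive index either repeats an earlier one (at most $m$ choices, factor $1$) or is new (at most $N$ choices, factor $\delta$).

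The same bound holds for each column. Summing over the $N$ rows and columns gives $\mathbb E[\deg(E)^m]\le N(m+N\delta)^m$. The lemma follows from $N^{1/m}\le e$. ∎

## References

[1] N. Laha and R. Mukherjee, "On support recovery with sparse CCA: Information theoretic and computational limits," arXiv:2108.06463, 2021.

[2] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, pp. 2577–2604, 2008.

[3] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, vol. 17, no. 141, pp. 1–41, 2016.

[4] G. Novikov, "Sparse PCA beyond covariance thresholding," arXiv:2302.10158, 2023.

[5] D. Huang and J. A. Tropp, "From Poincaré inequalities to nonlinear matrix concentration," arXiv:2006.16561, 2020.

[6] M. Fernandez V and Y. Zhu, "Spectral concentration and recovery in sparse high-dimensional random geometric graphs," arXiv:2607.14304, 2026.

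[7] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986, pp. 167–241.

[8] A. S. Bandeira and M. T. Boedihardjo, "The spectral norm of Gaussian matrices with correlated entries," arXiv:2104.02662, 2021.

[9] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, pp. 2479–2506, 2016.

[10] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[11] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," arXiv:1907.11635, 2019.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.
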